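# Smooth Solutions of Subanalytic Variational Inclusions with Convex Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inclusions $0\in f(x,u)+g(x,u)+F(x,u)$ with a parameter $x\in\mathbb R^n$, globally subanalytic data and closed convex solution sets. We prove that if there is a solution $u(x)$ of class $C^m$, with $m$ finite, then there is a globally subanalytic one whose derivatives of order $m$ are locally Hölder. No derivative is lost and the dimensions are arbitrary. The theorem holds for every set-valued map with closed convex values definable in a polynomially bounded o-minimal structure on the reals. Its analogue for $C^{m,\gamma}$, with $\gamma\in(0,1]$ rational, holds without polynomial boundedness. As a special case, a semialgebraic function that has a $C^m$ extension to $\mathbb R^n$ has a semialgebraic $C^m$ extension. This answers a question of Bierstone and Milman.

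## 1 Introduction

We consider variational inclusions
$$0\in f(x,u)+g(x,u)+F(x,u),\tag{1}$$
where $u\in\mathbb R^d$ is the unknown, $x\in\mathbb R^n$ is a parameter and $F$ is set-valued. We assume that the solution set $K(x)$ is closed and convex. This holds when the right-hand side is maximal monotone in $u$. It also holds when $f+g$ is affine in $u$ and $F$ is a fixed closed convex cone.

In their study of Newton and secant methods for inclusions, Cabuzel and Pietrus [4] use two kinds of regularity side by side. One is subanalyticity, which gives the semismoothness inequality of Bolte, Daniilidis and Lewis [3]. The other is a bound on divided differences, which gives differentiability [4, Remark 2]. Their framework allows many solutions, so one can ask whether a solution can be chosen with both properties. *If a subanalytic inclusion has a smooth solution $u(x)$, does it have one that is equally smooth and subanalytic?* The usual choices fail. For example, the element of least norm of $[x,\infty)$ is not differentiable in $x$.

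Two special cases have a long history. If $K(x)$ is a point on a given set and the whole space elsewhere, we obtain the semialgebraic Whitney extension problem of Bierstone and Milman (see [1, 2, 10]). If $K(x)$ is affine, we obtain linear equations with semialgebraic coefficients. The main known results are these.

- Fefferman and Kollár [9] treat linear equations for $m=0$.
- Aschenbrenner and Thamrongthanyalak [1] solve the extension problem for $m=1$.
- Parusiński and Rainer [12] treat $C^{1,\omega}$ extensions and Lipschitz selections of affine-valued maps.
- Fefferman and Luli [10] solve both problems for $n=2$.
- Bierstone, Campesato and Milman [2] treat all dimensions, with a loss of derivatives.

To our knowledge, both problems remained open without loss for $n\ge3$ and $m\ge2$. We solve them for all $n$ and $m$, and for arbitrary closed convex values.

When subanalyticity is not required, the existence of smooth solutions is understood through the work of Fefferman [6, 7] and of Fefferman, Israel and Luli [8]. Their constructions patch local solutions over an unbounded number of cubes, and this destroys subanalyticity. Our main contribution is a patching formula with finitely many terms.

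Section 2 collects the tools, including the regular cells of Kurdyka and Pawłucki [11] in the uniform form of [13]. Section 3 presents the patching method. Section 4 contains the main results, Theorems 2 and 3. The induction in Paragraph 4.1 adapts that of [6, 8]: labels, bases, their transport and the stopping scale are ideas from those papers. We prove the version that we need in full.

## 2 Preliminary Results

Fix integers $m\ge0$ and $n,d\ge1$, and a rational $\gamma\in(0,1]$. Put $s=m+\gamma$. The open ball is $B_r(x)$. A *selection* of $K:\mathbb R^n\rightrightarrows\mathbb R^d$ is a function with $u(x)\in K(x)$. We write $[u]_\Omega$ for the $\gamma$-Hölder constant of $D^mu$ on $\Omega$. For a ball $B$ of radius $r$, set
$$\|u\|_B=\sum_{j\le m}r^{j-s}\sup_B|D^ju|+[u]_B,\qquad \|u\|_{m,\gamma}=\sum_{j\le m}\sup_{\mathbb R^n}|D^ju|+[u]_{\mathbb R^n}.$$

### 2.1 Divided Differences and Jets

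Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^d$ of degree at most $m$, and let $N=\dim\mathcal P$. The Taylor polynomial of order $m$ of $u$ at $x$ is $J_xu$. Let $\mathcal I$ be the set of pairs $a=(\alpha,j)$ with $|\alpha|\le m$ and $1\le j\le d$. Write $|a|=|\alpha|$ and $a+e_i=(\alpha+e_i,j)$, and put
$$[P]_a^{x,r}=r^{|\alpha|-s}\,\frac{\partial^\alpha P_j(x)}{\alpha!},\qquad \|P\|_{x,r}=\max_a\big|[P]_a^{x,r}\big|.$$
For $r\le R$ and $|x-y|\le r$ we have
$$[P]_a^{x,r}=(R/r)^{s-|a|}[P]_a^{x,R},\qquad \big|[P]_a^{y,r}-[P]_a^{x,r}\big|\le C\frac{|x-y|}{r}\|P\|_{x,r}.\tag{2}$$
In particular $\|P\|_{x,R}\le(r/R)^\gamma\|P\|_{x,r}$, and the norms attached to comparable balls are equivalent.

**Definition 1.** A *field* on a finite set $S$ is a family $(P_z)_{z\in S}$ in $\mathcal P$. It has *size at most $M$* if
$$\|P_z\|_{z,1}\le M,\qquad \|P_z-P_{z'}\|_{z,|z-z'|}\le M\qquad(z,z'\in S,\ z\ne z').$$

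The second condition bounds the divided differences of the Taylor data. By Taylor's formula, $(J_zu)_{z\in S}$ has size at most $C\|u\|_{m,\gamma}$. We also need the classical converse.

**Lemma 1.** *Let $\Omega$ be a Euclidean space, a ball, or a product of two balls of comparable radii. Suppose that for each $x\in\Omega$ there is a polynomial $T_x$ of degree at most $m$ with $|u(x')-T_x(x')|\le A|x'-x|^s$ for all $x'\in\Omega$. Then $u$ is $C^m$, $J_xu=T_x$ and $[u]_\Omega\le CA$.*

*Proof.* Let $\rho=|x-x'|$. We have $|T_x-T_{x'}|\le CA\rho^s$ on $\Omega\cap B_\rho(x)$, which contains a ball of radius $c\rho$. Hence $\|T_x-T_{x'}\|_{x,\rho}\le CA$. It follows that $x\mapsto\partial^\alpha T_x(x)$ has the partial derivatives $\partial^{\alpha+e_i}T_x(x)$ if $|\alpha|<m$, and is Hölder with constant $CA$ if $|\alpha|=m$. Finally, $T_x(x)=u(x)$. ∎

### 2.2 Subanalytic and Definable Sets and Functions

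Fix an o-minimal structure on the real field [5]. *Definable* refers to this structure. The structure is *polynomially bounded* if each definable function of one variable is bounded by a power of $t$ as $t\to\infty$.

*Example 1.* The semialgebraic sets form a polynomially bounded structure. So do the globally subanalytic sets, which include all bounded subanalytic sets.

We use cell decomposition and definable choice freely. A *definable family* is an object depending definably on a finite-dimensional parameter, which we often leave unwritten. Positive constants $c,C$ may depend on $m,n,d,\gamma$, on the families, and on constants already fixed. **They never depend on the value of the parameter.**

**Proposition 1.** *The following hold for definable families. The objects obtained again form definable families.*

(a) *Let $h$ be a function on an open set $U$ with $|h|\le1$. There is a relatively closed, nowhere dense $Z\subset U$ such that $h$ is $C^{m+1}$ off $Z$, and $|D^jh(y)|\le Cr^{-j}$ for $j\le m+1$ whenever $B_r(y)\subset U\setminus Z$.*

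(b) *Given finitely many sets, $\mathbb R^n$ has a partition into boundedly many cells such that each given set is a union of cells. Each non-open cell lies in a $C$-Lipschitz graph over a hyperplane. Each open cell $\Sigma$ carries at most $2n$ positive $C^{m+1}$ functions $\rho_i$ with*
$$C^{-1}\min_i\rho_i\le \operatorname{dist}(\cdot,\partial\Sigma)\le\min_i\rho_i,\qquad |D^j\rho_i|\le C\operatorname{dist}(\cdot,\partial\Sigma)^{1-j}\quad(1\le j\le m+1).$$

(c) *If $Z$ is nowhere dense, every ball of radius $r$ contains a ball of radius $cr$ disjoint from $Z$.*

Part (a) is [13, Proposition 2.4]. Part (b) is [13, Theorem 2.16 and Sections 2.E–2.F]. Part (c) is clear for one Lipschitz graph, and by (b) the set $Z$ lies in boundedly many such graphs.

### 2.3 Set-Valued Maps with Convex Values

Let $K:\mathbb R^n\rightrightarrows\mathbb R^d$ range over a definable family of maps with closed convex values. A field is *admissible* if $P_z(z)\in K(z)$ for all $z\in S$.

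**Definition 2.** For $k\ge1$, let $\Gamma_k(x,M)$ be the set of $P\in\mathcal P$ with the following property: every $S\ni x$ with at most $k$ points carries an admissible field of size at most $M$ with $P_x=P$.

These sets are compact and convex. They increase with $M$ and decrease with $k$. For fixed $k$ they form a definable family. The next two lemmas are versions of facts used in [6, 8]. Put $k^+=(N+1)k+1$.

**Lemma 2.** (a) *If every set of at most $k^+$ points carries an admissible field of size at most $M$, then $\Gamma_k(x,M)\neq\emptyset$ for all $x$.*

(b) *If $P\in\Gamma_{k^+}(x,M)$ and $|x-y|\le r$, there is $P'\in\Gamma_k(y,M)$ with $\|P'-P\|_{x,r}\le M$.*

*Proof.* For (b), let $S\ni y$ have at most $k$ points. Consider the admissible fields of size at most $M$ on $S\cup\{x\}$ with $P_x=P$. Their components $P_y$ form a compact convex subset of $\mathcal P$. Any $N+1$ of these subsets meet, so by Helly's theorem all of them contain a common $P'$. The proof of (a) is the same, with no prescribed component. ∎

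**Lemma 3.** *Let $0<r\le1$, $P\pm Q\in\Gamma_k(x,M)$ and $\|Q\|_{x,r}\le M$. Put $Q'=J_x\big(r^{-1}(z_i-x_i)Q(z)\big)$. Then $P\pm Q'\in\Gamma_k(x,CM)$.*

*Proof.* Given $S$, write fields for $P\pm Q$ as $(P_z\pm Q_z)$. Choose a smooth $\theta$ supported in $B_r(x)$ and equal to $(z_i-x_i)/r$ near $x$, with $|\theta|\le1$ and $|D^j\theta|\le Cr^{-j}$ for $j\le m+1$. Put $Q'_z=J_z(\theta Q_z)$. The fields $(P_z\pm Q'_z)$ are admissible because $K(z)$ is convex. It remains to bound the size of $(Q'_z)$.

For $z\in S\cap B_r(x)$ we have $\|Q_z\|_{z,r}\le CM$. Thus $\|Q'_z\|_{z,r}\le CM$ for all $z\in S$. This gives the first bound of Definition 1, and the second when $\rho=|z-z'|\ge r$. If $\rho<r$, we may assume $z\in B_r(x)$, and we write
$$Q'_z-Q'_{z'}=(J_z-J_{z'})(\theta Q_z)+J_{z'}\big(\theta(Q_z-Q_{z'})\big).$$
The first term has $\|\cdot\|_{z,\rho}\le CM$ because $|D^{m+1}(\theta Q_z)|\le CMr^{\gamma-1}\le CM\rho^{\gamma-1}$. The second has the same bound by Leibniz's rule. ∎

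## 3 A Patching Method

### 3.1 Description of the Method and Assumptions

Let $0<R\le\infty$ and $\Omega_i=B_{iR}(x_0)$ for $i=1,2,3$. We are given a definable family of data satisfying the following, with a fixed constant $A$.

- $(\mathcal H1)$ The function $\delta:\mathbb R^n\to\mathbb R$ is $1$-Lipschitz, and $0\le\delta\le R$.
- $(\mathcal H2)$ The polynomials $P_y\in\mathcal P$, $y\in\Omega_3$, satisfy $\|P_y-P_{y'}\|_{y,\rho}\le A$ for all positive $\rho\ge\max(|y-y'|,\delta(y))$.
- $(\mathcal H3)$ For $y\in\Omega_3$ with $\delta(y)>0$, the function $u_y$ satisfies $\|u_y-P_y\|_{B_{\delta(y)}(y)}\le A$.

The classical construction fixes a net of centres $y$, which is infinite in general. We let the centre move with $x$ instead. Where $\delta>0$, we shall put
$$u(x)=\frac{\sum_\nu\Theta(\sigma_\nu(x))\,u_{\sigma_\nu(x)}(x)}{\sum_\nu\Theta(\sigma_\nu(x))},\tag{3}$$
with finitely many maps $\sigma_\nu$. The dependence of $u_y$ on $y$ need not be continuous. The weight $\Theta\ge0$ retains only centres near which this dependence is regular.

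### 3.2 Regularity Results

**Theorem 1.** *Under $(\mathcal H1)$–$(\mathcal H3)$ there is a definable family of $C^m$ functions $u:\Omega_1\to\mathbb R^d$ such that:*

(a) *$[u]_{\Omega_1}\le C$, and $\|J_xu-P_x\|_{x,\rho}\le C$ for all positive $\rho\ge\delta(x)$;*

(b) *$u(x)=P_x(x)$ if $\delta(x)=0$, and otherwise $u(x)$ is a convex combination of values $u_y(x)$.*

We first show that regular centres exist. The essential point is that one ball of centres works for all $x$ at once.

**Proposition 2.** *Let $Y,X$ be the open unit balls of two Euclidean spaces. Let $G:Y\times X\to\mathbb R^d$ range over a definable family with $\|G(y,\cdot)\|_X\le1$ for all $y$. Then for each member there is a ball $Y'\subset Y$ of radius $c$ such that $G$ is $C^m$ on $Y'\times X$. Its derivatives of order at most $m$ on $Y'\times X$, and $[G]_{Y'\times X}$, are bounded by $C$.*

*Proof.* For $L>0$, call $w\in Y\times X$ *$L$-regular* if some polynomial $T$ of degree at most $m$ satisfies
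$$|G(w')-T(w')|\le L|w'-w|^s\qquad\text{for all }w'\in Y\times X.$$
Let $Y_L$ be the set of $y$ for which some $(y,x)$ is not $L$-regular. Choose such an $x=\xi(y)$ definably, and put $h_\alpha(y)=\partial_x^\alpha G(y,\xi(y))$ for $|\alpha|\le m$. We count $L$ among the parameters, so the constants below do not depend on $L$.

The functions $\xi$ and $h_\alpha$ are bounded. Apply Proposition 1(a) to them on the interior of $Y_L$. By Proposition 1(c), some ball $B_{2c}(y_0)\subset Y$ avoids the resulting exceptional sets and $\partial Y_L$. This ball is either contained in $Y_L$ or disjoint from it.

Suppose it is contained in $Y_L$. Then $\xi$ and the $h_\alpha$ have $C^{m+1}$ norm at most $C$ on $B_c(y_0)$. Therefore
$$\widetilde G(y,x)=\sum_{|\alpha|\le m}h_\alpha(y)\frac{(x-\xi(y))^\alpha}{\alpha!}$$
has $C^{m+1}$ norm at most $C$ on $B_c(y_0)\times X$. Let $T$ be its Taylor polynomial of order $m$ at $w_0=(y_0,\xi(y_0))$, and let $\ell=|(y,x)-w_0|$. If $y\in B_c(y_0)$, then $|x-\xi(y)|\le C\ell$. Taylor's formula in $x$ gives
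$$|G-T|\le|G-\widetilde G|+|\widetilde G-T|\le C|x-\xi(y)|^s+C\ell^{m+1}\le C'\ell^s.$$
If $y\notin B_c(y_0)$, then $\ell\ge c$, and the same bound holds because $G$ and $T$ are bounded. So $w_0$ is $C'$-regular. For $L=C'$ this contradicts the choice of $\xi(y_0)$.

For this $L$, every point of $B_{2c}(y_0)\times X$ is therefore $L$-regular. Lemma 1 gives the smoothness and the Hölder bound. The Taylor polynomials are uniformly bounded on $Y\times X$, which bounds the derivatives. ∎

*Proof of Theorem 1.*

*Step 1: good centres.* Let $y\in\Omega_3$ with $r=\delta(y)>0$. Call $y$ *good* if the map
$$(y',x')\mapsto u_{y'}(x')-P_y(x')$$
is defined and $C^m$ on $B_{c_1r}(y)\times B_{r/2}(y)$, its derivatives of order $j\le m$ are bounded by $C_1r^{s-j}$, and those of order $m$ have Hölder constant at most $C_1$. For fixed $c_1,C_1$, the good points form a definable family.

Let $x\in\Omega_2$ with $\delta(x)>0$. Consider $u_{y'}(x')-P_x(x')$ on $B_{\delta(x)/20}(x)\times B_{3\delta(x)/4}(x)$. By the assumptions, it is defined there and has bounded norm in $x'$. Rescale it and apply Proposition 2, with $x$ as an additional parameter. By $(\mathcal H2)$ we may replace $P_x$ by $P_y$ for $y\in B_{\delta(x)/20}(x)$. Hence $c_1,C_1$ can be fixed so that $B_{\delta(x)/20}(x)$ always contains a ball of radius $c\delta(x)$ made of good points.

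*Step 2: the weight.* The function $\delta$ is $C^1$ off a nowhere dense set. Applying Proposition 1(a) to its partial derivatives, we find a nonempty closed nowhere dense $Z$ off which
$$|D^j\delta|\le C\operatorname{dist}(\cdot,Z)^{1-j}\qquad(1\le j\le m+1).$$
Apply Proposition 1(b) to $Z$ and the set of good points. Fix a piecewise polynomial $C^{m+1}$ function $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On each open cell $\Sigma$ made of good points, set
$$\Theta=\prod_i\chi\Big(\frac{\rho_i}{\kappa\delta}\Big),$$
and set $\Theta=0$ elsewhere. For a small constant $\kappa$, there is $c_2>0$ such that:

1. If $\Theta(y)\ne0$, then $y$ is good. Moreover $\delta$ and $\Theta$ are $C^{m+1}$ on $B_{c_2\delta(y)}(y)$, with $|D^j\delta|\le C\delta(y)^{1-j}$ and $|D^j\Theta|\le C\delta(y)^{-j}$.
2. If $x\in\Omega_2$ and $\delta(x)>0$, then $B_{\delta(x)/20}(x)$ contains a ball of radius $c_2\delta(x)$ on which $\Theta=1$.

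For property 2, apply Proposition 1(c) to the union of the non-open cells. The ball from Step 1 then contains a ball of comparable radius inside one open cell of good points. On the concentric ball of half the radius, all $\rho_i\ge c\delta$. We take $\kappa=c/2$.

For property 1, $\Theta(y)\neq0$ implies $\operatorname{dist}(y,\partial\Sigma)\ge\kappa\delta(y)/C$, and $\Sigma$ is disjoint from $Z$. The factor containing $\rho_i$ varies only where $\rho_i\le2\kappa\delta$. The bounds follow from the chain rule.

*Step 3: the moving centres.* Let $(v_\nu)$ be a finite $c_2/4$-net of $B_{1/10}(0)$. The map $y\mapsto y+\delta(y)v_\nu$ is a homeomorphism of $\mathbb R^n$. Its inverse $\sigma_\nu$ is definable and $10/9$-Lipschitz, and
$$|\sigma_\nu(x)-x|\le\tfrac1{10}\delta(\sigma_\nu(x)),\qquad \tfrac{10}{11}\delta(x)\le\delta(\sigma_\nu(x))\le\tfrac{10}9\delta(x).$$
Let $x\in\Omega_2$ with $\delta(x)>0$, and let $y^*$ be the centre of the ball in property 2. The vector $(x-y^*)/\delta(y^*)$ has norm less than $1/10$, so it is within $c_2/4$ of some $v_\nu$. Then $|\sigma_\nu(x)-y^*|<c_2\delta(x)$, and $\Theta(\sigma_\nu(x))=1$.

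The denominator of (3) is thus at least $1$. Define $u$ on $\Omega_2$ by (3) where $\delta>0$, omitting terms of weight zero, and by $u(x)=P_x(x)$ where $\delta=0$. This function is definable and satisfies (b).

*Step 4: estimates.* Let $x\in\Omega_1$ with $\delta(x)>0$, and let $B=B_{c_3\delta(x)}(x)$ with $c_3$ small. Suppose $\Theta(y)\ne0$ for some $y\in\sigma_\nu(B)$. Then
$$\sigma_\nu(B)\subset B_{\min(c_1,c_2)\delta(y)}(y),\qquad B\subset B_{\delta(y)/2}(y).$$
By property 1 and the inverse function theorem, on $B$ we have
$$|D^j\sigma_\nu|\le C\delta(x)^{1-j},\qquad|D^j(\Theta\circ\sigma_\nu)|\le C\delta(x)^{-j}\qquad(1\le j\le m+1).$$
Since $y$ is good, the function $x'\mapsto u_{\sigma_\nu(x')}(x')-P_y(x')$ has $\|\cdot\|_B\le C$. By $(\mathcal H2)$ we may replace $P_y$ by $P_x$. Leibniz's rule now gives
$$\|u-P_x\|_B\le C.\tag{4}$$

Put $T_x=J_xu$ if $\delta(x)>0$, and $T_x=P_x$ otherwise. By (4), $\|T_x-P_x\|_{x,\rho}\le C$ for positive $\rho\ge\delta(x)$. Let $x,x'\in\Omega_1$ and $\ell=|x-x'|>0$. If $\ell<c_3\delta(x)$, then (4) gives $|u(x')-T_x(x')|\le C\ell^s$. Otherwise $\delta(x)$ and $\delta(x')$ are at most $C\ell$, and (4) with $(\mathcal H2)$ gives
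$$|u(x')-T_x(x')|\le|(u-P_{x'})(x')|+|(P_{x'}-P_x)(x')|+|(P_x-T_x)(x')|\le C\ell^s.$$
Lemma 1 yields (a). ∎

## 4 The Study of Smooth Selections

### 4.1 The Hölder Case

**Theorem 2.** *There is an integer $k^\#$, depending only on $m,n,d$, with the following property. Let $K_\lambda:\mathbb R^n\rightrightarrows\mathbb R^d$ be a definable family of maps with closed convex values, and let $\gamma\in(0,1]$ be rational. Consider the pairs $(\lambda,M)$, $M>0$, such that*

- $(\mathcal H4)$ *every set of at most $k^\#$ points carries a $K_\lambda$-admissible field of size at most $M$.*

*There is a definable family of selections $u_{\lambda,M}$ of $K_\lambda$, indexed by these pairs, with $\|u_{\lambda,M}\|_{m,\gamma}\le CM$. In particular, if $K_\lambda$ has a selection of norm at most $M$, it has a definable selection of norm at most $CM$.*

To prove this, order $\mathcal I$ first by $|\alpha|$, then lexicographically in $\alpha$, then by $j$. Adding $e_i$ preserves this order. A *label* is a subset of $\mathcal I$. A label $\mathcal B$ is *better* than $\mathcal A$ if the least element of their symmetric difference lies in $\mathcal B$. This is a total order on labels.

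**Definition 3.** Let $0<r\le1$ and $A\ge1$. The triple $(x,r,P)$ has an *$(\mathcal A,k,A)$-basis* if $P\in\Gamma_k(x,A)$ and there are $Q_a\in\mathcal P$, $a\in\mathcal A$, with
$$P\pm Q_a/A\in\Gamma_k(x,A),\qquad \|Q_a\|_{x,r}\le A,\qquad \big|\det\big([Q_a]_b^{x,r}\big)_{a,b\in\mathcal A}\big|\ge1/A.$$
The basis is *normalized* if this matrix is the identity. The empty determinant is $1$.

The set $\{Q:P\pm Q\in\Gamma_k(x,A)\}$ is convex and symmetric. By Cramer's rule, every basis can therefore be normalized, with a new constant depending only on $A$ and $N$.

**Proposition 3.** *For each label $\mathcal A$ there is an integer $k(\mathcal A)$, depending only on $\mathcal A,m,n,d$, with the following property. Fix $A\geq 1$, and consider all $\lambda$ and all triples $(x,r,P)$ having an $(\mathcal A,k(\mathcal A),A)$-basis for $K_\lambda$. There is a definable family, indexed by these data, of selections $u$ of $K_\lambda$ on $B_{cr}(x)$ with $\|u-P\|_{B_{cr}(x)}\le C$.*

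The proof uses the following exchange lemma.

**Lemma 4.** *Let $0<\varepsilon\le1$, and take all coefficients at $(x,r)$. Suppose that $P\pm Q_a/A\in\Gamma_k(x,A)$ for $a\in\mathcal A$, that $([Q_a]_b)_{a,b\in\mathcal A}$ is the identity, and that $|[Q_a]_b|\le A$ for all $b\ge a$ in $\mathcal I$. If $|[Q_a]_b|\ge\varepsilon$ for some $b<a$, then $(x,r,P)$ has a $(\mathcal B,k,A/\varepsilon)$-basis with $\mathcal B$ better than $\mathcal A$.*

*Proof.* Take the least $a$ for which $\mu=\max_{b<a}|[Q_a]_b|\ge\varepsilon$, and let $b$ attain this maximum. Then $b\notin\mathcal A$, so
$$\mathcal B=\{a'\in\mathcal A:a'<b\}\cup\{b\}\tag{5}$$
is better than $\mathcal A$. Use the polynomials $Q_{a'}$ with $a'<b$, together with $Q_a/\max(\mu,1)$. By the choice of $a$, all have norm at most $A$. Their matrix is block triangular, and its determinant has absolute value $\min(\mu,1)\ge\varepsilon$. ∎

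*Proof of Proposition 3.* Assume the result for all labels better than $\mathcal A$. Let $k_1$ be the largest of their integers, or $1$ if there is no better label. Put $k_2=k_1^+$ and $k(\mathcal A)=k_2^+$. Let $(x_0,R,P^*)$ have a basis $(Q_a)$, which we may take normalized after enlarging $A$. All choices below are made definably in all parameters.

*Step 1: reduction to monotone labels.* Suppose there are $a\in\mathcal A$ with $|a|<m$, and $i$, such that $b=a+e_i\notin\mathcal A$. Put $\varepsilon=1/(2NA)$. If Lemma 4 applies, the induction hypothesis finishes the proof.

Otherwise, let $Q'=J_{x_0}(R^{-1}(z_i-x_{0,i})Q_a)$. Its coefficients at $(x_0,R)$ are those of $Q_a$ shifted by $e_i$. Thus $[Q']_b=1$, and $|[Q']_{b'}|<\varepsilon$ for $b'<b$. Lemma 3 gives $P^*\pm Q'/A\in\Gamma_{k(\mathcal A)}(x_0,CA)$. For the label (5), the polynomials $Q_{a'}$ with $a'<b$, together with $Q'$, have determinant at least $1-NA\varepsilon=1/2$. Again the induction hypothesis applies.

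We may therefore assume that $a+e_i\in\mathcal A$ whenever $a\in\mathcal A$ and $|a|<m$. Then
$$V=\{T\in\mathcal P:[T]_a^{y,r}=0\text{ for all }a\in\mathcal A\}$$
is independent of $(y,r)$, because its defining conditions say that $\partial^\alpha T_j\equiv0$ for $(\alpha,j)\in\mathcal A$.

*Step 2: transport of the basis.* We claim that there are constants $\eta\in(0,1)$ and $A_1$ such that each $y\in B_0=B_{\eta R}(x_0)$ admits $P_y$ with
$$P_y-P^*\in V,\qquad\|P_y-P^*\|_{x_0,R}\le A_1,\tag{6}$$
and such that $(y,R,P_y)$ has a normalized $(\mathcal A,k_2,A_1)$-basis $(Q_{a,y})$.

If $\mathcal A$ is empty, this follows from Lemma 2(b). Otherwise let $p=\#\mathcal A$. By Lemma 2(b) and (2), there are $P_a^\pm\in\Gamma_{k_2}(y,A)$ with
$$\|P_a^\pm-(P^*\pm Q_a/A)\|_{y,R}\le C\eta^\gamma,$$
where $C$ is independent of $\eta$. Put
$$\bar P=\frac1{2p}\sum_a(P_a^++P_a^-),\qquad Q'_a=\frac A2(P_a^+-P_a^-).$$
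By convexity, $\bar P+\sum t_aQ'_a\in\Gamma_{k_2}(y,A)$ whenever all $|t_a|\le1/(pA)$. Moreover $\|\bar P-P^*\|_{y,R}\le C\eta^\gamma$, and the matrix $([Q'_a]_b^{y,R})_{a,b\in\mathcal A}$ is within $C\eta^\gamma$ of the identity.

For small $\eta$, we can thus choose $|t_a|\le1/(2pA)$ so that $P_y=\bar P+\sum t_aQ'_a$ satisfies (6). Then $P_y\pm Q'_a/(2pA)\in\Gamma_{k_2}(y,A)$. Normalizing proves the claim.

*Step 3: free and rigid scales.* For $y\in B_0$ and $0<r\le R$, put $Q_{a,y}^r=(r/R)^{s-|a|}Q_{a,y}$. Then $P_y\pm Q^r_{a,y}/A_1\in\Gamma_{k_2}(y,A_1)$, and
$$[Q_{a,y}^r]_b^{y,r}=(R/r)^{|a|-|b|}[Q_{a,y}]_b^{y,R}.\tag{7}$$
These coefficients form the identity matrix on $\mathcal A$, and they are bounded by $A_1$ when $b\ge a$. Call $(y,r)$ *free* if one of the following holds, and *rigid* otherwise:

- (i) $|[Q_{a,y}^r]_b^{y,r}|\ge1$ for some $a\in\mathcal A$ and $b<a$;
- (ii) $P_y+T\in\Gamma_{k_1}(y,A_1)$ for some $T\in V$ with $\|T\|_{y,r}\ge1$.

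By (2) and (7), a rigid pair stays rigid when $r$ increases.

**Claim A.** *If $(y,r)$ is free, there is $P'$ with $\|P'-P_y\|_{y,r}\le1$ such that $(y,r,P')$ has a $(\mathcal B,k_1,2A_1)$-basis for a better label $\mathcal B$.*

In case (i), use Lemma 4 with $\varepsilon=1$. If (i) fails, then $\|Q^r_{a,y}\|_{y,r}\le A_1$ for all $a$. By convexity we may assume $\|T\|_{y,r}=1$ in (ii). Choose $b$ with $|[T]_b^{y,r}|=1$, so that $b\notin\mathcal A$. Put $P'=P_y+T/2$. The polynomials $P'\pm T/2$ and $P'\pm Q^r_{a,y}/(2A_1)$ lie in $\Gamma_{k_1}(y,A_1)$. So the $Q^r_{a,y}$ and $T$ form a basis for $\mathcal A\cup\{b\}$, with determinant $\pm1$.

**Claim B.** *If $(z,r)$ is rigid, $y\in B_0$ and $|y-z|\le r$, then $\|P_y-P_z\|_{z,r}\le C$.*

Lemma 2(b) gives $P'\in\Gamma_{k_1}(z,A_1)$ with $\|P'-P_y\|_{z,r}\le C$. Since $P_y-P_z\in V$, the numbers $t_a=[P'-P_z]_a^{z,r}$, $a\in\mathcal A$, are bounded by $C$. Put
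$$T=P'-P_z-\sum_a t_aQ^r_{a,z}\in V,\qquad \theta=\Big(1+A_1\sum_a|t_a|\Big)^{-1}.$$
The polynomial $P_z+\theta T$ is a convex combination of $P'$ and the $P_z\pm Q^r_{a,z}/A_1$. It therefore lies in $\Gamma_{k_1}(z,A_1)$. As (ii) fails, $\|T\|_{z,r}\le1/\theta\le C$. As (i) fails, $\|Q^r_{a,z}\|_{z,r}\le A_1$. The claim follows.

*Step 4: patching.* Define the $1$-Lipschitz function
$$\delta(y)=\min\big(R,\ \inf\{r+|y-z|:(z,r)\text{ is rigid}\}\big).$$
Let $y,y'\in B_0$, and let $\rho\ge\max(|y-y'|,\delta(y))$ be positive. Then
$$\|P_y-P_{y'}\|_{y,\rho}\le C.\tag{8}$$
Indeed, if $3\rho\ge R$, this follows from (6). Otherwise there is a rigid $(z,r)$ with $r+|y-z|<2\rho$. Then $(z,3\rho)$ is rigid, and Claim B applies to both $y$ and $y'$.

If $y\in B_0$ and $\delta(y)>0$, the pair $(y,\delta(y)/2)$ is free. Claim A and the induction hypothesis give a definable family of selections $u_y$ with
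$$\|u_y-P_y\|_{B_{c\delta(y)}(y)}\le C,$$
and we may take $c\le\eta/3$. For the best label, Claim A shows that no pair is free. In that case $\delta=0$ on $B_0$ and no induction hypothesis is used.

By (2) and (8), Theorem 1 applies with the function $c\delta$ and the radius $\eta R/3$. The resulting $u$ is a selection, because $K_\lambda(x)$ is convex and contains $P_x(x)$ and the values $u_y(x)$. Theorem 1(a) and (6) give $\|u-P^*\|_{B_{\eta R/3}(x_0)}\le C$. ∎

*Proof of Theorem 2.* Put $k^\#=k(\emptyset)^+$. Passing to the family $K_\lambda/M$, we may assume $M=1$. By Lemma 2(a), we can choose $P^y\in\Gamma_{k(\emptyset)}(y,1)$ definably for every $y$. The triple $(y,1,P^y)$ has an empty basis, and $\|P^y\|_{y,1}\le1$. Proposition 3 gives selections $u_y$ with $\|u_y\|_{B_c(y)}\le C$. Apply Theorem 1 with $R=\infty$, $\delta\equiv c$ and $P_y=0$. ∎

### 4.2 The $C^m$ Case

**Theorem 3.** *Let $U\subset\mathbb R^n$ be open and definable. Let $K:U\rightrightarrows\mathbb R^d$ be definable, with closed convex values.*

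(a) *If $K$ has a locally $C^{m,\gamma}$ selection, with $\gamma\in(0,1]$ rational, then it has a definable locally $C^{m,\gamma}$ selection.*

(b) *Suppose that the structure is polynomially bounded. If $K$ has a $C^m$ selection, then it has a definable selection that is locally $C^{m,\gamma}$ for some rational $\gamma>0$.*

For (b) we must replace an arbitrary modulus of continuity by a power. Write $\forall^*t$ for "for all sufficiently small $t>0$".

**Lemma 5.** *Let the structure be polynomially bounded, and let $\Phi(\lambda,t_1,\dots,t_q)$ be a definable condition. There is an integer $L\ge2$ with the following property. For each $\lambda$ satisfying $\forall^*t_1\cdots\forall^*t_q\,\Phi$, there is $t_0\in(0,1)$ such that $\Phi$ holds whenever*
$$0<t_1\le t_0,\qquad 0<t_{i+1}\le t_i^L\quad(1\le i<q).$$

*Proof.* We first recall a standard fact (see [5]). If $h(\mu,t)>0$ is definable, there is one $L_1$ such that, for every $\mu$, we have $h(\mu,t)\ge t^{L_1}$ for all small $t$.

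To see this, partition the $\mu$-space into cells over each of which $h$ is continuous on a band $0<t<\varrho(\mu)$, with $\varrho$ continuous and positive. Identify a cell definably with some $\mathbb R^l$. For small $t$, the minimum of $h(\cdot,t)$ on the compact set $\{|\mu|\le1/t,\ \varrho(\mu)\ge2t\}$ is a positive definable function of $t$. It is therefore eventually bounded below by a power of $t$.

Now use induction on $q$, the case $q=1$ being trivial. Choose a positive definable $h(\lambda,t_1,\dots,t_{q-1})$ such that, whenever $\forall^*t_q\,\Phi$ holds, $\Phi$ holds for $0<t_q\le h$. Apply the fact above with $t=t_{q-1}$. Then apply the induction hypothesis to the condition "$\forall^*t_q\,\Phi$ and $h\ge t_{q-1}^{L_1}$", and take the larger of the two exponents. ∎

*Proof of Theorem 3.* Choose a definable $C^{m+1}$ function $\psi$ whose zero set is $\mathbb R^n\setminus U$ [5]. On $U$ put $\varphi=1+|x|^2+\psi^{-2}$. For $t\ge1$, the set $E_t=\{\varphi\le t\}$ is a compact subset of $U\cap B_t(0)$. Let $K_t=K$ on $E_t$ and $K_t=\mathbb R^d$ elsewhere. Multiplying the given selection by a cutoff gives a compactly supported selection $v_t$ of $K_t$, of the same smoothness.

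*Step 1: for one exponent $\gamma$, each $K_t$ satisfies $(\mathcal H4)$ with some constant.* In case (a), use the jets of $v_t$.

In case (b), recall that $k^\#$ does not depend on $\gamma$, and put $p=(k^\#)^2$. For a field $(P_z)$, write
$$e(z,z')=\max_{|\alpha|\le m}|z-z'|^{|\alpha|-m}\,|\partial^\alpha(P_z-P_{z'})(z)|.$$
Let $\Phi(t,M,\varepsilon_1,\tau_1,\dots,\varepsilon_p,\tau_p)$ say that every set of at most $k^\#$ points carries a $K_t$-admissible field with
$$|\partial^\alpha P_z(z)|\le M,\qquad e(z,z')\le M,\qquad e(z,z')\le\varepsilon_i\ \text{ whenever }\ 0<|z-z'|\le\tau_i.$$
This condition is definable. Since $D^mv_t$ is uniformly continuous, the jets of $v_t$ show that for each $t$ there is $M$ with
$$\forall^*\varepsilon_1\,\forall^*\tau_1\cdots\forall^*\varepsilon_p\,\forall^*\tau_p\ \Phi.$$
Take $L$ and $t_0$ from Lemma 5. The integer $L$ does not depend on $(t,M)$. Put $\gamma=L^{-3}$.

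Let $S$ have at most $k^\#$ points, so that it determines at most $p$ positive distances. Let $\tau_1$ be the largest of these distances not exceeding $t_0^L$. Let $\tau_{i+1}$ be the largest not exceeding $\tau_i^{L^2}$. Whenever there is no such distance, take the bound itself. With $\varepsilon_i=\tau_i^{1/L}$ we have
$$\varepsilon_1\le t_0,\qquad\tau_i=\varepsilon_i^L,\qquad\varepsilon_{i+1}\le\tau_i^L.$$
So $\Phi$ holds and provides a field on $S$.

Each distance $\ell=|z-z'|\le t_0^L$ satisfies $\tau_i^{L^2}<\ell\le\tau_i$ for some $i\le p$. For such a pair, $e(z,z')\le\tau_i^{1/L}\le\ell^\gamma$. For the other pairs, $e(z,z')\le M\le Mt_0^{-L\gamma}\ell^\gamma$. The size of the field is thus bounded independently of $S$, as required.

*Step 2: one selection on all of $U$.* Choose an admissible constant $M(t)$ in $(\mathcal H4)$ definably. Theorem 2 gives a definable family of selections $u_t$ of $K_t$ with $\|u_t\|_{m,\gamma}\le CM(t)$.

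Call $t>1$ *exceptional* if there is no open interval $I\ni t$ such that $(t',x)\mapsto u_{t'}(x)$ is $C^{m,\gamma}$ on $I\times B_t(0)$. Every interval contains a bounded subinterval on which $M$ is bounded. By Proposition 2, after rescaling, it contains a further subinterval with no exceptional point. The exceptional set is definable and has empty interior, so it is finite.

Let $t^*>1$ exceed all its points, and put
$$u(x)=u_{t^*+\varphi(x)}(x).$$
Since $x\in E_{t^*+\varphi(x)}$, this is a definable selection of $K$. It is locally $C^{m,\gamma}$ by the chain rule. ∎

### 4.3 Some Consequences

Applying Theorem 3(b) to the solution map of (1) gives the following.

**Corollary 1.** *Let $f,g,F$ and the open set $U$ be globally subanalytic (respectively semialgebraic). Suppose that the solution sets of (1) are closed and convex. If (1) has a $C^m$ solution on $U$, then it has a globally subanalytic (respectively semialgebraic) solution that is locally $C^{m,\gamma}$ for some $\gamma>0$.*

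No metric regularity is assumed. For $m\ge1$, this solution satisfies the semismoothness inequality of order $1+\gamma$ used in [3, 4], with a constant that is locally uniform in the base point.

**Corollary 2.** *Let all data be definable in a polynomially bounded structure, for instance semialgebraic. If one of the following problems has a solution in $C^m(\mathbb R^n,\mathbb R^d)$, then it has a definable solution in the same class:*

(a) *$u=h$ on a set $E\subset\mathbb R^n$, with or without the condition $u\ge0$ on $\mathbb R^n$;*

(b) *$A(x)u(x)=b(x)$ and $A'(x)u(x)\le b'(x)$ for all $x$;*

(c) *$|h(x)-u(x)|\le\varepsilon(x)$ for all $x$.*

*Proof.* In each case the allowed values of $u(x)$ form a closed convex set depending definably on $x$. ∎

Part (a) answers the question of Bierstone and Milman. Part (b) extends the results on linear equations in [9, 10] to all $m$ and $n$. Part (c) shows that a splitting of $h$ into a smooth part and a perturbation of prescribed size can be made within the subanalytic class whenever it can be made at all.

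*Remark 1.* Suppose that $K:\mathbb R^n\rightrightarrows\mathbb R^d$ has closed convex values and a graph that is subanalytic in the local sense of [4]. A $C^m$ selection $v$ still yields a subanalytic $C^m$ selection. Over each ball of a locally finite cover, intersect $K(x)$ with a closed ball containing the values of $v$, and apply Theorem 3(b). Then combine the results with a subanalytic $C^m$ partition of unity.

*Remark 2.* The order $m$ must be finite. A $C^\infty$ function can equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A semialgebraic $C^\infty$ function cannot, because it is analytic.

## 5 Conclusion

For subanalytic inclusions with closed convex solution sets, requiring the solution to be subanalytic costs no derivatives of finite order. The key fact is that a definable family of uniformly smooth functions is jointly smooth over a ball of parameters of definite size. This allows finitely many moving centres to replace an infinite partition of unity.

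Three questions are not settled here. The $C^m$ theorem uses polynomial boundedness, while the $C^{m,\gamma}$ theorem does not. The constant in Theorem 2 depends on the definable family, and we do not know whether it can be made universal. Finally, convexity is used throughout, so the method does not cover nonconvex solution sets.
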